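# A Short Proof of Optimal Convergence for Constrained Multi-Objective Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A reinforcement learning (RL) agent with several objectives and safety constraints can be trained by improving the objectives while it is safe and reducing its costs otherwise. Kim, Hong, Park, and Oh state that a general natural policy gradient rule of this kind converges to a constrained-Pareto (CP) optimal policy in tabular settings. We give a short proof using one potential, the KL divergence from the set of optimal policies. Under the original hypotheses, the whole sequence of policies approaches this set, so every limit point is CP optimal. An example shows that convergence must be understood in this sense, since the policies can drift along the CP front forever. We also derive the guarantee for their algorithm CoMOGA when its weights converge, and show that it can fail without this condition.

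## 1 Introduction

An RL agent often has to trade several rewards against each other while keeping its costs within limits. Constrained multi-objective RL (CMORL) formalizes this as the search for *constrained-Pareto (CP)* optimal policies. Kim et al. [1] proposed the algorithm CoMOGA for this problem. Its guarantee rests on their main theorem [1, Theorem 4.2], which asserts CP optimal convergence for a whole family of update rules.

The only proof known to us is the original one, which follows the analysis of CRPO [2]. It controls the softmax normalizer by combining a policy improvement inequality, a Lipschitz estimate for the values, and a change of initial distribution. It then sums the resulting inequalities over time, against two comparison policies in turn. The outcome is an upper bound on a weighted sum of optimality gaps. Such a bound controls the gaps only along a subsequence, so the final passage to a limit needs a further argument.

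We replace the three estimates on the normalizer with a Taylor expansion, and the weighted sums of gaps with a recursion for one number. The resulting proof (Appendix B.2) takes about a page and includes the passage to the limit. It uses only Pinsker's inequality and standard policy gradient identities, which we verify.

The statement needs one correction. Its hypotheses do not force the policies to have a single limit (Appendix A.1), so that reading admits no proof. We prove, with no added hypothesis, that every limit point is feasible and optimal for the limiting weights. This contains the convergence of the scalarized value asserted in the original proof, and extends it from the feasible iterates to all iterates. It gives the original conclusion verbatim whenever the limit exists.

## 2 Related Work

**Constrained and Multi-Objective RL.** Switching between objective and constraint steps goes back to Polyak [3]; see [4] for mirror descent versions. Xu et al. [2] applied it to natural policy gradients, and Gu et al. [5] treated multiple objectives. Both give guarantees for a randomly selected iterate. Li et al. [6] obtain safe Pareto optimal policies by averaging occupancy measures. Lu et al. [7, 8] prove last-iterate guarantees for different algorithms, which maintain dual variables.

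**Mirror Descent.** The tools we use are known. Bounding the normalizer to second order is the usual step in the analysis of exponential weights, and it underlies the regret arguments for MDPs in [9, 10]. The geometry behind the occupancy-weighted KL divergence is studied in [11]. The closest precedent for our potential is the setwise Fenchel coupling of Zhou et al. [12]. The quasi-Fejér argument for a single limit appears in [12, 13]. Our contribution is to combine these tools for the switching rule, where the weights may converge arbitrarily slowly and the recovery steps need not decrease the potential.

## 3 Background

**Constrained Multi-Objective MDP.** Consider finite state and action spaces, an initial distribution $\rho$, and a discount factor $\gamma\in(0,1)$. We discard states that no policy can reach, since they affect no value or gradient. For a reward function $r$, the expected discounted return $J_r(\pi)$ is linear in $r$ and continuous on the compact set $\Pi$ of stationary policies. Given rewards $R_1,\dots,R_N$ and costs $C_1,\dots,C_M$, the CMORL problem is

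$$
\operatorname{maximize}_\pi\ J_{R_i}(\pi)\ \ \forall i\qquad \text{s.t.}\quad J_{C_k}(\pi)\le d_k\ \ \forall k. \tag{1}
$$

**Definition 3.1 (CP Optimality).** A feasible policy $\pi$ is *CP optimal* if no feasible $\mu$ has $J_{R_i}(\mu)>J_{R_i}(\pi)$ for all $i$.

This is the notion used in the proofs of [1]. We address the stronger notion of Pareto optimality after Theorem 4.2.

**Natural Policy Gradient.** As in [1], policies are parameterized by $\pi_\theta(a|s)\propto e^{\theta(s,a)}$. Define the occupancy measure and the scaled advantage by

$$
d_\rho^\pi(s,a):=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr\nolimits^\pi(s_t=s,a_t=a),\qquad A_r^\pi:=\frac{Q_r^\pi-V_r^\pi}{1-\gamma}.
$$

At each state, $A_r^\pi(s,\cdot)$ has mean zero under $\pi(\cdot|s)$. For $\pi=\pi_\theta$, let $F:=\mathbb E_{d_\rho^\pi}[\nabla\log\pi\,\nabla\log\pi^T]$ be the Fisher information matrix and $F^\dagger$ its pseudo-inverse. We use the following standard identities [10, 14, 15], verified in Appendix B.1:

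$$
J_r(\mu)-J_r(\pi)=\mathbb E_{d_\rho^\mu}[A_r^\pi]\quad\text{for every }\mu\in\Pi, \tag{2}
$$

$$
\frac{\partial J_r}{\partial\theta(s,a)}=d_\rho^\pi(s,a)A_r^\pi(s,a),\qquad F^\dagger\nabla J_r=A_r^\pi+(\text{a function of }s). \tag{3}
$$

## 4 Proposed Method

We proceed in three stages: **1)** writing the update as a step for a single reward, **2)** defining the potential, and **3)** stating the convergence results.

### 4.1 Transformation to a Single Reward

Write $\pi_t:=\pi_{\theta_t}$, and let $\mathcal N$ be the set of times at which $\pi_t$ is feasible. Since $J_r$ is linear in $r$, the generalized update rule of [1] is

$$
\theta_{t+1}=\theta_t+\alpha_tF^\dagger(\theta_t)\nabla J_{r_t}(\theta_t),\qquad
r_t:=\begin{cases}
\sum_i\nu^a_{t,i}R_i-\alpha_t\sum_k\lambda^a_{t,k}C_k & \text{if } t\in\mathcal N,\\[2pt]
\alpha_t\sum_i\nu^b_{t,i}R_i-\sum_k\lambda^b_{t,k}C_k & \text{otherwise,}
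\end{cases} \tag{4}
$$

where $r_t$ is held fixed in the gradient. The step sizes $\alpha_t\ge0$ satisfy the Robbins–Monro condition: $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.

### 4.2 Divergence from the Optimal Set

Suppose that the weights $\nu_t^a$ tend to a probability vector $\bar\nu$, and put $f:=\sum_i\bar\nu_iJ_{R_i}$. Let $f^*$ be the maximum of $f$ over feasible policies, and let $\Pi^*$ be the set of feasible maximizers. Every member of $\Pi^*$ is CP optimal, because raising all objectives would raise $f$. Define

$$
D(\mu\|\pi):=\mathbb E_{d_\rho^\mu}\left[\log\frac{\mu(a|s)}{\pi(a|s)}\right],\qquad \Phi(\pi):=\inf_{\mu\in\Pi^*}D(\mu\|\pi).
$$

For fixed $\mu$, the function $D(\mu\|\cdot)$ is an average of KL divergences. It is continuous from $\Pi$ to $[0,\infty]$, vanishes at $\mu$, and is finite at softmax policies. The infimum makes $\Phi$ insensitive to drift within $\Pi^*$, which is why we need no rate of convergence for the weights.

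### 4.3 Convergence Analysis

We make the same assumption as [1].

**Assumption 4.1 (Slater's condition).** For some policy $\pi_f$ and some $\eta>0$, we have $J_{C_k}(\pi_f)\le d_k-\eta$ for all $k$.

**Theorem 4.2.** *Let all weights in (4) lie in $[0,\lambda_{\max}]$, with $\sum_i\nu^a_{t,i}=1$ and $\nu_t^a\to\bar\nu$. For $t\notin\mathcal N$, suppose that*

$$
\sum_k\lambda^b_{t,k}=1,\qquad \sum_k\lambda^b_{t,k}\big(J_{C_k}(\pi_t)-d_k\big)\ge0. \tag{5}
$$

*Then $\pi_t$ converges to the set $\Pi^*$. In particular, $f(\pi_t)\to f^*$, the constraint violations tend to zero, and every limit point is a CP optimal policy of (1).*

Appendix B.2 contains the proof. Condition (5) is weaker than its counterpart in [1], which requires each summand to be nonnegative. If all $\bar\nu_i>0$, the limit points are also Pareto optimal in the strong sense: no feasible policy raises one objective without lowering another.

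The policies have a single limit if $\Pi^*$ is a singleton. Alternatively, suppose that $\sum_t\alpha_t\|\nu_t^a-\bar\nu\|_1<\infty$, as for constant weights. Then $\pi_t$ converges to some $\mu\in\Pi^*$ at every state that $\mu$ visits, hence at all states if $\rho$ has full support (Remark B.2).

We next recall the modified CoMOGA of [1]. Let $g_i:=\nabla J_{R_i}(\theta_t)$ and $b_k:=\nabla J_{C_k}(\theta_t)$. Fix a preference $\omega\ge0$ and a positive Robbins–Monro sequence $\epsilon_t$, and put $e_i:=\epsilon_t\|g_i\|_{F^\dagger}$. The algorithm computes multipliers $\nu^*,\lambda^*$ of the quadratic program

$$
\min_\Delta\ \tfrac12\Delta^TF\Delta\quad\text{s.t.}\quad g_i^T\Delta\ge\omega_ie_i\ \ \forall i,\qquad b_k^T\Delta+J_{C_k}(\pi_t)\le d_k\ \ \forall k, \tag{6}
$$

omitting the first group of constraints when $t\notin\mathcal N$. If (6) is infeasible, the step is idle. Otherwise $\theta_{t+1}=\theta_t+\alpha_t\bar g_t$, where

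$$
\bar g_t:=F^\dagger\begin{cases}
\sum_i\hat\nu_{t,i}g_i-\epsilon_t\sum_k\min\Big(\frac{\lambda_k^*}{\epsilon_t\|\nu^*\|_1},\lambda_{\max}\Big)b_k & \text{if } t\in\mathcal N,\\[2pt]
-\sum_k\frac{\lambda_k^*}{\|\lambda^*\|_1}b_k & \text{otherwise,}
\end{cases} \tag{7}
$$

with $\hat\nu_t:=\nu^*/\|\nu^*\|_1$ and $\alpha_t:=\epsilon_t/\min(\max(\|\bar g_t\|_F,g_{\min}),g_{\max})$. As in [1], the first case presupposes $\nu^*\ne0$.

**Theorem 4.3.** *Let $0<g_{\min}\le g_{\max}<\infty$ and $\lambda_{\max}<\infty$. Suppose that $\hat\nu_t$ converges along the steps at which it is computed, or is computed only finitely often. Then every limit point of the modified CoMOGA is CP optimal.*

We deduce this from Theorem 4.2 in Appendix B.3. In [1, Theorem 4.3], convergence of $\hat\nu_t$ is inferred from the Robbins–Monro condition. Appendix A.2 shows that this inference is invalid, and that without the hypothesis a limit point can be dominated.

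## 5 Conclusions and Limitations

Optimal convergence of the generalized update follows from a one-step inequality and a potential measured from the optimal set. The two places where our statements are more restrictive than those of [1] are both justified by counterexamples. Like the original analysis, ours concerns exact gradients and tabular softmax policies, and it gives no rate. Our counterexample for CoMOGA uses a specially chosen, non-monotone sequence $\epsilon_t$. We do not know whether the hypothesis on $\hat\nu_t$ can be removed for a schedule such as $\epsilon_t=1/(t+1)$.

## Appendix A. Toy Examples

These examples justify the form of our statements. The proofs in Appendix B do not use them.

Take $n$ absorbing states, two actions, and uniform $\rho$. Let $p_j$ be the probability of the first action at state $j$, let $z_j$ be its log-odds, and put $w_j:=p_j(1-p_j)$. Giving that action reward $n(1-\gamma)v_j$, and the other action reward zero, yields $J=\sum_jv_jp_j$. By (3), adding $F^\dagger\nabla J$ to $\theta$ changes $z$ by $nv$. A displacement $\Delta$ that changes $z$ by $u$ satisfies

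$$
\Delta^TF\Delta=\tfrac1n\sum_jw_ju_j^2,\qquad \nabla J^T\Delta=\sum_jv_jw_ju_j.
$$

### A.1 The Policies Need Not Have a Single Limit

Let $n=2$, $J_{R_1}=p_1$, and $J_{R_2}=-p_1$, with the constraint $p_2\le1/2$. Slater's condition holds. Start at $z_2=0$, and take $\lambda_t^a=0$, $\nu_t^b=0$, and $\lambda_t^b=1$. The constraint then holds with equality at all times. Put

$$
\zeta_t:=\sin\log\log(t+3),\qquad q_t:=(t+3)(\zeta_{t+1}-\zeta_t),
$$

$$
\alpha_t:=\frac1{2(t+3)},\qquad \nu_t^a:=\Big(\frac{1+q_t}2,\frac{1-q_t}2\Big).
$$

The mean value theorem gives $|q_t|\le1/\log(t+3)<1$. Hence $\nu_t^a\to(1/2,1/2)$, and every hypothesis of [1, Theorem 4.2] holds. Starting from $z_1=\zeta_0$, however, the update gives $z_1=\zeta_t$ at time $t$. Neither the policy nor its vector of objective values converges.

The same model shows that strong Pareto optimality can fail when a weight vanishes. With $J_{R_1}=0$, $J_{R_2}=p_1$, and $\nu_t^a=(1,0)$, the policy never moves.

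### A.2 CoMOGA Can Have a Dominated Limit Point

Let $n=4$, $\omega=(1,1)$, $\lambda_{\max}=0$, and $g_{\min}=g_{\max}=G$. Consider

$$
J_{R_1}=p_1+p_3+(1+h)p_4,\qquad J_{R_2}=p_2-p_3-(1-h)p_4,\qquad p_1,p_2,p_4\le\tfrac12,
$$

where $h,G>0$ are small constants chosen below. Slater's condition holds, and the linearized constraint on $p_j$ reads $u_j\le-\sinh z_j$.

Suppose that $|z_3|\le2$, $z_4\le0$, and $0<L\le1$. Call $(z_1,z_2)=(0,-L)$ *position 1*, and $(z_1,z_2)=(-L,0)$ *position 2*. In both, $w_1,w_2,w_3=\Theta(1)$ and $e_1,e_2=\Theta(\epsilon)$, where $\epsilon$ is the current value of $\epsilon_t$.

**The weights.** Solve (6) with the constraint on the coordinate equal to $-L$ omitted, and put $(x,y):=4\nu^*$. The KKT conditions give $(u_1,u_2)=(0,y)$ in position 1 and $(u_1,u_2)=(x,0)$ in position 2. In both,

$$
u_3=x-y,\qquad u_4=\min\{u_3+h(x+y),\,-\sinh z_4\}.
$$

The points $(0,\frac{e_1+e_2}{w_2},\frac{e_1}{w_3},0)$ and $(\frac{e_1+e_2}{w_1},0,-\frac{e_2}{w_3},0)$ are feasible in the respective positions. By minimality, $u_1,u_2,u_3=O(\epsilon)$. Thus $x,y=O(\epsilon)$ and

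$$
\min(u_3,0)\le u_4\le u_3+O(h\epsilon).
$$

Adding the two objective constraints gives $w_1u_1+w_2u_2\ge e_1+e_2-O(h\epsilon)$. For small $h$, the first objective constraint forces $u_3$ to be positive and of order $\epsilon$ in position 1. The second forces the same for $-u_3$ in position 2.

Hence there is $\kappa>0$, independent of small $h$, such that $\hat\nu_1,\hat\nu_2\ge\kappa$ and

$$
\hat\nu_1-\hat\nu_2\ge\kappa\ \text{ in position 1},\qquad \hat\nu_1-\hat\nu_2\le-\kappa\ \text{ in position 2}.
$$

Fix such an $h$ with $h\le\kappa/2$.

**One round.** With $\tau:=4\epsilon/G$, the update (7) changes $z$ by

$$
\tau\,(\hat\nu_1,\ \hat\nu_2,\ \hat\nu_1-\hat\nu_2,\ \hat\nu_1-\hat\nu_2+h).
$$

The solution $u$ of the strictly convex program is continuous in $\epsilon$, and so is $\hat\nu$. Some $\tau\in[L,L/\kappa]$ therefore moves the coordinate $-L$ exactly to zero. Since $\epsilon=O(GL)$, a small fixed $G$ makes the omitted constraint hold strictly, so this is a true CoMOGA step.

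The other of $z_1,z_2$ is now positive and of order $L$, and $z_4\le O(L)$. The recovery step lowers only the violated coordinates, in proportion to $\sinh z_j$. For any $L'\in(0,1]$, a step with $\epsilon=O(L+L')$ thus takes the positive one of $z_1,z_2$ to $-L'$. If $z_4$ is still positive, a further step with $\epsilon=O(L)$ takes it to zero.

This round exchanges the two positions and replaces $L$ by $L'$. Its other effects are as follows.

- From position 1, $z_3$ rises by $\Theta(L)$, and $z_4$ rises by at most $O(L)$.
- From position 2, $z_3$ falls by $\Theta(L)$, and $z_4$ falls by at least half as much.

**The schedule.** Start in position 1 with $z_3=z_4=0$, and number the rounds $m=m_0,m_0+1,\dots$ for a large $m_0$. Alternate two phases.

- In a rising phase, use $L=1/m$ in position 1 and $L=1/m^2$ in position 2, until $z_3\ge1$.
- In a falling phase, exchange these choices, until $z_3\le-1$.

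Each phase ends because the harmonic series diverges. Overshoots and opposing moves total $O(1/m_0)$ in each phase, so $|z_3|\le2$ throughout. Round $m$ has at most three steps, each of size $O(1/m)$, so $\sum_t\epsilon_t^2<\infty$. Since $z_3$ travels an infinite distance, $\sum_t\epsilon_t=\infty$.

At the ends of the falling phases, the policy is feasible, $z_3\to-1$, and $z_4\le-1+o(1)$. There is therefore a feasible limit point with $p_3>0$ and $p_4<1/2$. For small $\xi>0$, replacing $(p_3,p_4)$ by $(p_3-\xi,p_4+\xi)$ preserves feasibility and raises both objectives by $h\xi$. This limit point is not CP optimal.

## Appendix B. Proofs

### B.1 Proof of the Standard Identities

Along a trajectory of $\mu$, the sum

$$
\sum_t\gamma^t\big(r(s_t,a_t,s_{t+1})+\gamma V_r^\pi(s_{t+1})-V_r^\pi(s_t)\big)
$$

telescopes, and taking expectations gives (2). Since the advantage has mean zero under $\pi$, we may also write (2) as

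$$
J_r(\mu)-J_r(\pi)=\mathbb E_{s\sim d_\rho^\mu}\sum_a\big(\mu(a|s)-\pi(a|s)\big)A_r^\pi(s,a). \tag{8}
$$

Differentiating in the parameter of $\mu$ at $\mu=\pi$ gives the first part of (3). The definition of $F$ gives

$$
(Fv)(s,a)=d_\rho^\pi(s,a)\Big(v(s,a)-\sum_{a'}\pi(a'|s)v(s,a')\Big).
$$

Thus $FA_r^\pi=\nabla J_r$, and the kernel of $F$ consists of the functions of $s$ alone. This gives the second part. ∎

### B.2 Proof of Theorem 4.2

**Lemma B.1.** *There is a constant $K$ with the following property. Put $\delta_t:=K\|\nu_t^a-\bar\nu\|_1$. If $m\ge0$ and $J_{C_k}(\mu)\le d_k-m$ for all $k$, then*

$$
D(\mu\|\pi_{t+1})\le D(\mu\|\pi_t)+K\alpha_t^2-\alpha_t\cdot
\begin{cases}
f(\mu)-f(\pi_t)-\delta_t & \text{if } t\in\mathcal N,\\
m & \text{otherwise.}
\end{cases}
$$

*Proof.* The advantages $A_t:=A_{r_t}^{\pi_t}$ are uniformly bounded and have mean zero under $\pi_t$. By (3) and Taylor expansion,

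$$
\pi_{t+1}=\frac{\pi_te^{\alpha_tA_t}}{Z_t},\qquad Z_t(s):=\sum_a\pi_t(a|s)e^{\alpha_tA_t(s,a)}=1+O(\alpha_t^2).
$$

Take logarithms, average over $d_\rho^\mu$, and apply (2):

$$
D(\mu\|\pi_{t+1})=D(\mu\|\pi_t)-\alpha_t\big(J_{r_t}(\mu)-J_{r_t}(\pi_t)\big)+O(\alpha_t^2).
$$

For $t\in\mathcal N$, the difference in parentheses is $f(\mu)-f(\pi_t)+O(\|\nu_t^a-\bar\nu\|_1+\alpha_t)$. Otherwise it is $\sum_k\lambda^b_{t,k}(J_{C_k}(\pi_t)-J_{C_k}(\mu))+O(\alpha_t)$, and this sum is at least $m$ by (5). All implied constants are independent of $t$ and $\mu$. ∎

*Proof of Theorem 4.2.* Put $\beta_t:=\alpha_t$ for $t\in\mathcal N$, and $\beta_t:=0$ otherwise.

**Step 1: $\sum_t\beta_t=\infty$.** Apply the lemma with $\mu=\pi_f$ and $m=\eta$. If $\sum_t\beta_t$ were finite, the steps in $\mathcal N$ and the terms $K\alpha_t^2$ would contribute a finite total, while $\eta\sum_{t\notin\mathcal N}\alpha_t=\infty$. The nonnegative quantity $D(\pi_f\|\pi_t)$ would then tend to $-\infty$.

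**Step 2: $\Phi(\pi_t)\to0$.** Let $U_t:=\Phi(\pi_t)+K\sum_{j\ge t}\alpha_j^2$. Apply the lemma with $m=0$ and take the infimum over $\mu\in\Pi^*$:

$$
U_{t+1}\le U_t-\beta_t\big(f^*-f(\pi_t)-\delta_t\big). \tag{9}
$$

Fix $\varepsilon>0$. The set $\{\Phi<\varepsilon\}=\bigcup_{\mu\in\Pi^*}\{D(\mu\|\cdot)<\varepsilon\}$ is open and contains $\Pi^*$. By compactness, there is $c>0$ such that every feasible policy outside it has $f\le f^*-2c$.

For all $t$ beyond some $T$, inequality (9) therefore gives two cases.

- If $\Phi(\pi_t)\ge\varepsilon$, then $U_{t+1}\le U_t-c\beta_t$.
- If $\Phi(\pi_t)<\varepsilon$, then $U_{t+1}\le U_t+\beta_t\delta_t\le2\varepsilon$.

By induction, $U_t\le\max\{2\varepsilon,\ U_T-c\sum_{T\le j<t}\beta_j\}$. By Step 1, this bound is eventually $2\varepsilon$. Since $\varepsilon$ was arbitrary, $\Phi(\pi_t)\to0$.

**Step 3: Limit points lie in $\Pi^*$.** Choose $\mu_t\in\Pi^*$ with $D(\mu_t\|\pi_t)\to0$. For any reward $r$, identity (8), Pinsker's inequality $\|p-q\|_1\le\sqrt{2D_{\mathrm{KL}}(p\|q)}$, and Jensen's inequality give

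$$
|J_r(\mu_t)-J_r(\pi_t)|\le\|A_r^{\pi_t}\|_\infty\sqrt{2D(\mu_t\|\pi_t)}\to0.
$$

Hence $f(\pi_t)\to f^*$ and $\limsup_tJ_{C_k}(\pi_t)\le d_k$ for every $k$. By continuity, every limit point lies in $\Pi^*$. Since $\Pi$ is compact, the distance from $\pi_t$ to $\Pi^*$ tends to zero. ∎

**Remark B.2 (A single limit).** Suppose that $\sum_t\alpha_t\delta_t<\infty$, and let $\mu\in\Pi^*$ be a limit point. By the lemma, $D(\mu\|\pi_t)$ increases at step $t$ by at most $K\alpha_t^2+\alpha_t\delta_t$, which is summable. It tends to zero along a subsequence, so it tends to zero. Thus $\pi_t(\cdot|s)\to\mu(\cdot|s)$ at every state that $\mu$ visits.

### B.3 Proof of Theorem 4.3

For any policy $\mu$, put $\Delta_\mu:=d_\rho^\mu/d_\rho^{\pi_t}$. By (2) and (3),

$$
\nabla J_r(\theta_t)^T\Delta_\mu=J_r(\mu)-J_r(\pi_t)\quad\text{for every }r. \tag{10}
$$

For $t\notin\mathcal N$, the vector $\Delta_{\pi_f}$ is therefore feasible for (6), so the step is not idle. A solution $\Delta$ satisfies $F\Delta=-\sum_k\lambda_k^*b_k$, and complementary slackness gives

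$$
\sum_k\lambda_k^*\big(J_{C_k}(\pi_t)-d_k\big)=\Delta^TF\Delta>0.
$$

The inequality is strict because $F\Delta=0$ would give $b_k^T\Delta=0$ for all $k$, leaving a constraint violated. Thus $\lambda_t^b:=\lambda^*/\|\lambda^*\|_1$ is defined and satisfies (5).

Set $\alpha_t=0$ at idle steps. At all other steps, $\epsilon_t/g_{\max}\le\alpha_t\le\epsilon_t/g_{\min}$. The update (7) then has the form (4), with $\sum_t\alpha_t^2<\infty$, $\nu_t^b=0$, and $0\le\lambda^a_{t,k}\le g_{\max}\lambda_{\max}$. We take $\nu_t^a=\hat\nu_t$ where it is computed, and extend it to a convergent sequence of probability vectors. If $\sum_t\alpha_t=\infty$, Theorem 4.2 applies.

Suppose instead that $\sum_t\alpha_t<\infty$. Since $\pi_{t+1}-\pi_t=O(\alpha_t)$, the policies converge to some $\pi_\infty$. Since $\sum_t\epsilon_t=\infty$, infinitely many steps are idle. These steps lie in $\mathcal N$, so $\pi_\infty$ is feasible.

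If a feasible $\mu$ exceeded $\pi_\infty$ in every objective, then (10) and

$$
e_i=\epsilon_t\Big(\mathbb E_{d_\rho^{\pi_t}}\big[(A_{R_i}^{\pi_t})^2\big]\Big)^{1/2}\to0
$$

would make $\Delta_\mu$ feasible for (6) at all large times. Only finitely many steps would be idle, a contradiction. Hence $\pi_\infty$ is CP optimal. ∎
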